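# On Smooth Correctors with a Frozen Derivative and the Classes of Nonlinear Systems on Which They Gain Order

Claude

*Autonomous unpublished manuscript*

**Abstract** A Chebyshev step with a frozen second derivative raises the order of an iterative method from $\rho$ to $2\rho+1$, and to $3\rho$ for quadratic systems. We determine how far the second statement extends. We admit every corrector that depends smoothly on the same evaluations and works for all predictors of order $\rho$. We consider every affine invariant class of systems in $\mathbb R^m$ whose normalized second derivatives are Zariski dense. For $m\ge3$, the order $2\rho+1$ can be exceeded on such a class only if it consists of quadratic maps or of their inverses. For $m=2$ there are exactly two further maximal classes: certain ratios of exponential sums, and their inverses. We give rational correctors of order $3\rho$ for both. Under the analogous hypotheses for a frozen derivative of order $k$, $3\le k\le m$, only polynomial maps of degree at most $k$ and their inverses occur.

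**Keywords** Nonlinear systems · Order of convergence · Frozen derivative · Affine invariance

## 1 Introduction

Ezquerro et al. [1] solve a system $F(x)=0$ by following a predictor $z=\Phi(x)$ of order $\rho$ with the corrector

$$x_+=z-U-\tfrac12F'(z)^{-1}F''(x)(U,U),\qquad U=F'(z)^{-1}F(z).\tag{1}$$

They prove that the order becomes at least $2\rho+1$, whereas Traub's corrector with a frozen Jacobian gives $\rho+1$ [2]. For quadratic $F$ they obtain $3\rho$. Since the super-Halley method also gains an order on quadratic systems [3], their combined method has order twelve there instead of seven.

We ask which other classes of systems allow such a gain if (1) may be replaced by any smooth formula in the same data. Section 3 answers this for all $m\ge2$ among the classes that, like the quadratic maps, are affine invariant and impose no algebraic restriction on the second derivative. Section 4 treats a frozen derivative of order $3\le k\le m$.

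Bounds on the maximal order, from [2, 4] to the recent [5, 6], concern methods that must work for all smooth or analytic problems. They do not identify the smaller classes on which a bound can be exceeded. For scalar equations, many families of osculating curves lead to third-order methods [7]. Our results show how few of them have an invariant counterpart for systems.

The reduction from affine equivariance to tensor invariants follows an idea used for numerical integrators in [8, 9]. Compatibility conditions for a varying product were studied in [10]. The exceptional planar maps have constant projective Schwarzian derivative [11]. Their existence reflects the projective flatness of planar connections with constant coefficients [12] and the correspondence between binary cubic forms and cubic algebras [13]. To our knowledge, the classification and the resulting methods are new.

## 2 Preliminary Analysis

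Fix $k\ge2$. A *system* is a $C^\infty$ map $F$ from an open subset of $\mathbb R^m$ to $\mathbb R^m$ whose Jacobian is everywhere invertible. A class $\mathcal K$ of systems is *invariant* if it is closed under composition with invertible affine maps on either side. In particular, each point $\alpha$ of the domain of $F\in\mathcal K$ is a root of the member $F-F(\alpha)$. Inclusions between classes are understood locally.

We write $[\,\cdot\,]_j$ and $[\,\cdot\,]_{>k}$ for the terms of degree $j$ and of degree greater than $k$ in a Taylor series. Put

$$F_x(u)=F'(x)^{-1}\big(F(x+u)-F(x)\big),\qquad P_F(x)=[F_x]_2+\dots+[F_x]_k.$$

Then $P_F(x)$ lies in the space $W$ of polynomial maps with terms of degrees $2,\dots,k$. We call $\mathcal K$ *rich* if no nonzero polynomial on $W$ vanishes at all the points $P_F(x)$ with $F\in\mathcal K$. The class $\mathcal P_k$ of polynomial systems of degree at most $k$ is rich and invariant. So is the class $\mathcal P_k^{-1}$ of their local inverses.

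A *smooth corrector* is a function

$$x_+=\Psi\big(x,z;\ F(x),\dots,F^{(k)}(x);\ F(z),\dots,F^{(k-1)}(z)\big)$$

that is $C^\infty$ near every argument obtained by taking $x=z$ to be a root of a system. A *smooth one-point iteration* is defined in the same way, without the data at $z$. Neither is assumed to be affine invariant. All formulas built from sums, products, traces and inverses of matrices that are always nonsingular at a root are admitted. Division by components of $z-x$ is not.

For a root $\alpha$, let $e=x-\alpha$ and $E=z-\alpha$. As in [1], a *predictor of order* $\rho$ is any map $x\mapsto z$ with $E=C_0e^\rho+O(\|e\|^{\rho+1})$, where $\rho\ge2$ is an integer and $C_0$ is $\rho$-linear. We consider three properties of $\mathcal K$. In each, the estimate is required at every root of every member.

- **(A)** For some $\rho$, some smooth corrector has error $o(\|e\|^{k\rho+1})$ for all predictors of order $\rho$.
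- **(B)** Some smooth corrector has error $O(\|e\|^{(k+1)\rho})$ for every $\rho$ and all predictors of order $\rho$.
- **(C)** Some smooth one-point iteration has error $O(\|e\|^{k+2})$.

Clearly (B) implies (A). Let $\mathcal S_j(x)$ be Schröder's step [14], the value at $0$ of the Taylor polynomial of degree $j$ of $F^{-1}$ at $F(x)$. It uses derivatives up to order $j$ and has order $j+1$. Replacing $F^{(k)}(z)$ by $F^{(k)}(x)$ changes $\mathcal S_k(z)$ by $O(\|e\|\,\|E\|^k)$. Thus order $k\rho+1$ is attained on all systems, and (A) asks for any improvement on it. For $k=2$ this corrector is (1).

**Lemma 2.1** *Let $\mathcal K$ be invariant and satisfy (A) or (C). There is a polynomial map $\theta$ on $W$, with terms of degrees between $2$ and $k$, such that*

$$[F_x]_{k+1}=\theta\big(P_F(x)\big)\quad\text{for all }F\in\mathcal K\text{ and all }x.\tag{2}$$

*If $\mathcal K$ is rich, then $\theta$ is equivariant under the action $P\mapsto g\circ P\circ g^{-1}$ of $GL(m)$.*

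*Proof* Assume (A). The error $R$ of the corrector applied to $F-F(\alpha)$ is a smooth function of $(\alpha,e,E)$. Let $R_{ij}$ be its Taylor term of bidegree $(i,j)$ in $(e,E)$. Fix $\alpha$, and suppose that the least value $\ell$ of $i+\rho j$ with $R_{ij}\ne0$ is at most $k\rho+1$. Given $u\ne0$ and $v$, choose a predictor with $C_0u^\rho=v$ and take $e=tu$. Then

$$R=t^\ell\sum_{i+\rho j=\ell}R_{ij}(u,v)+O(t^{\ell+1}).$$

By (A) the sum vanishes identically, which is impossible because its terms have distinct bidegrees. Hence $R_{ij}=0$ for $i+\rho j\le k\rho+1$. This covers every pair with $i+j\le k+1$ except $(0,k+1)$. Therefore, locally uniformly in $\alpha$,

$$R=O\big(\|E\|^{k+1}+(\|e\|+\|E\|)^{k+2}\big).\tag{3}$$

Since $F_x\in\mathcal K$, we may assume that $x=0$, $F(0)=0$ and $F'(0)=I$. Put $P=P_F(0)$ and $G=F^{-1}$. Keeping $x=0$, take $z$ and $w=F(z)-F(\alpha)$ as independent variables. As $\|w\|$ is comparable with $\|E\|$, (3) shows that $\Psi$ and $\alpha=G(F(z)-w)$ have the same Taylor term of bidegree $(1,k)$ in $(z,w)$. For $\alpha$ this term is

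$$\tfrac1{k!}\,G^{(k+1)}(0)(z,-w,\dots,-w).$$

The arguments of $\Psi$ are

$$0,\ z;\quad w-F(z),\ F'(0),\dots,F^{(k)}(0);\quad w,\ F'(z),\dots,F^{(k-1)}(z).$$

Up to $O(\|z\|^2)$ they depend only on $z$, $w$ and $P$. So $G^{(k+1)}(0)$ is a smooth function of $P\in W$, the same function for all members. The same holds for $F^{(k+1)}(0)$, because $F^{(k+1)}(0)+G^{(k+1)}(0)$ is a polynomial in $P$. This gives (2) with a smooth $\theta$.

Under (C), the iteration applied at $x=0$ to $F-y$ returns $G(y)+O(\|y\|^{k+2})$. Comparing terms of degree $k+1$ in $y$ gives the same conclusion.

Replacing $F(u)$ by $t^{-1}F(tu)$ multiplies $[P]_j$ by $t^{j-1}$ and $[F]_{k+1}$ by $t^k$. Compare the coefficients of $t^k$ at $t=0$ in (2). We find that $\theta$ may be replaced by the part of weight $k$ of its Taylor series at $0$, where $[P]_j$ has weight $j-1$. The terms of this polynomial have degrees between $2$ and $k$. Finally, for each $g$, equivariance is a polynomial identity in $P$ that holds at every $P_F(x)$. If $\mathcal K$ is rich, it holds on $W$. □

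Inversion of series is an equivariant polynomial automorphism of $W$. Hence, if $\mathcal K$ is rich and invariant and satisfies (2), so does the class $\mathcal K^{-1}$ of local inverses, with a polynomial $\tilde\theta$. Inverting $u+P+\theta(P)$ gives

$$\tilde P=-P+O(P^2),\qquad \tilde\theta(\tilde P)=[P'P]_{k+1}-\theta(P)+O(P^3),\tag{4}$$

where $P'$ is the Jacobian of $P$. For $k=2$ the remainders vanish.

For $k=2$ we use the following notation at the point $x$:

$$uv=L_uv=F'(x)^{-1}F''(x)(u,v),\qquad u^3=u(uu),\qquad\Theta=F'(x)^{-1}F'''(x),$$

$$\tau(u)=\operatorname{tr}L_u,\qquad\kappa(u,v)=\tau(uv)-\operatorname{tr}(L_uL_v).$$

The product is commutative but need not be associative. If $D_h$ denotes differentiation with respect to $x$ in the direction $h$, then

$$D_h(uv)=\Theta(h,u,v)-h(uv).\tag{5}$$

For $m=2$, let $\mathcal E$ be the class of systems

$$F=\Big(\frac{f_1}{f_0},\frac{f_2}{f_0}\Big),\qquad(f_0,f_1,f_2)^T=\exp(x_1M_1+x_2M_2)\,v_0,$$

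where $M_1,M_2$ are commuting real $3\times3$ matrices and $v_0\in\mathbb R^3$. This class is invariant.

**Lemma 2.2** *The class $\mathcal E$ is rich. A planar system belongs locally to $\mathcal E$ if and only if, at every point,*

$$\Theta(u,u,u)=u^3+2\kappa(u,u)u.\tag{6}$$

*For such a system and $z$ near $x$,*

$$F'(z)^{-1}F''(z)(u,u)=u^2+2\kappa(\xi,u)u,\qquad\xi=F'(x)^{-1}\big(F(z)-F(x)\big),\tag{7}$$

*where the product and $\kappa$ are taken at $x$.*

*Proof* Write $uv=\Pi_uv+p(u)v+p(v)u$ with $p=\tau/3$, so that $\operatorname{tr}\Pi_u=0$. Composing $F$ on the left with a projective map adds to the product a term $\ell(u)v+\ell(v)u$ with $\ell$ linear, and so leaves $\Pi$ unchanged. For $F\in\mathcal E$, each translate $F(\cdot+h)$ is such a composition. Thus $\Pi$ is locally constant, and (5) gives

$$\Theta(h,u,v)=h(uv)+(D_hp)(u)\,v+(D_hp)(v)\,u.$$

Taking the trace with respect to $h$ in $\Theta(h,u,u)=\Theta(u,h,u)$ yields $(D_up)(u)=\kappa(u,u)$. This proves (6).

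Now let $\Pi$ and $p$ be arbitrary, with $\Pi$ symmetric and trace-free. Put $g(u,v)=\operatorname{tr}(\Pi_u\Pi_v)$ and define, on $\mathbb R\oplus\mathbb R^2$,

$$M_u=\begin{pmatrix}0&g(u,\cdot)\\u&\Pi_u\end{pmatrix}.$$

The Cayley–Hamilton theorem gives $\Pi_v\Pi_h+\Pi_h\Pi_v=g(v,h)I$. Hence $g(v,h)u+\Pi_u\Pi_vh$ is symmetric in $u,v,h$. It follows that all blocks of $[M_u,M_v]$ vanish, except possibly the upper right one, a linear form $\eta$. But $\eta(u)=\operatorname{tr}([M_u,M_v]M_u)=0$, and likewise $\eta(v)=0$. Taking $u,v$ to be a basis shows that the matrices $M_u$ commute.

Put $(y_0,y)=\exp(M_z)(1,0)$ and $f_0=y_0-p(y)$. Then

$$F(z)=y/f_0=z+\tfrac12\Pi_zz+p(z)z+O(\|z\|^3)$$

belongs to $\mathcal E$ and has the prescribed product at $0$. So $\mathcal E$ is rich.

Along a line, (6) gives a system of ordinary differential equations for $(F,F',F'')$. A solution of (6) is therefore determined locally by these values at one point, and its normalization $F_x$ is one of the maps just constructed.

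It remains to check (7) for these maps, with $x=0$ and $\xi=F(z)$. For $f=(f_0,y)$ we have

$$\det F'(z)=f_0^{-3}\det(f,\partial_1f,\partial_2f)=f_0^{-3}\det\exp(M_z)=f_0^{-3}.$$

Since $\tau=d\log|\det F'|$, the form $p$ at $z$ is $p_z=-df_0/f_0$. From $(y_0,y)=f_0\,(1+p(\xi),\xi)$ and $\partial_u(y_0,y)=M_u(y_0,y)$ we obtain

$$p_z(u)-p(u)=p(\xi)p(u)+p(\Pi_u\xi)-g(u,\xi).$$

The right side is a symmetric bilinear form in $(\xi,u)$. It equals $\kappa$, because $(D_up)(u)=\kappa(u,u)$ at $0$. As $\Pi$ is constant, (7) follows. □

## 3 Main Result

Throughout this section $k=2$, so the available data are exactly those of [1].

### 3.1 Theoretical Results

**Theorem 3.1** *Let $k=2$ and $m\ge2$, and let $\mathcal K$ be a rich invariant class. Then (A), (B) and (C) are equivalent. They hold if and only if $\mathcal K$ is contained in one of the following classes.*

| Class | Dimension | Defining value of $\Theta(u,u,u)$ |
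|---|---|---|
| $\mathcal P_2$ | $m\ge2$ | $0$ |
| $\mathcal P_2^{-1}$ | $m\ge2$ | $3u^3$ |
| $\mathcal E$ | $m=2$ | $u^3+2\kappa(u,u)u$ |
| $\mathcal E^{-1}$ | $m=2$ | $2u^3-2\kappa(u,u)u$ |

*Proof* The last column characterizes the four classes, by Lemma 2.2 and (4).

*Step 1: sufficiency.* Substituting the last column for the third derivative in $\mathcal S_3(x)$ gives (C). For (B), use (1) on $\mathcal P_2$. On $\mathcal P_2^{-1}$ use $\mathcal S_2(x)$, which is exact. On $\mathcal E$, by (7), the step $\mathcal S_2(z)$ equals

$$x_+=z-U-\tfrac12F'(x)^{-1}F''(x)(U,U)-\kappa(\xi,U)\,U.\tag{8}$$

On $\mathcal E^{-1}$, apply (7) to $F^{-1}$, whose product at $F(x)$ sends $(F'(x)u,F'(x)v)$ to $-F'(x)(uv)$. With $V=F'(x)^{-1}F(z)$, the step $\mathcal S_2(z)$ becomes

$$x_+=z-F'(z)^{-1}\Big[\big(1-\kappa(z-x,V)\big)F(z)+\tfrac12F''(x)(V,V)\Big].\tag{9}$$

Thus (8) and (9) are smooth correctors with error $O(\|E\|^3)$ on the respective classes.

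*Step 2: a compatibility condition.* Conversely, assume (A) or (C). By Lemma 2.1, $\Theta$ is an equivariant quadratic function of the product. By the first fundamental theorem for $GL(m)$ [15], every equivariant polynomial map between tensor spaces is a linear combination of contractions. Hence

$$\Theta(u,u,u)=3\lambda u^3+3a\,\tau(u)u^2+3q(u,u)u,\tag{10}$$

$$q(u,u)=b\,\tau(u)^2+c\,\tau(u^2)+d\operatorname{tr}L_u^2,$$

with constants $\lambda,a,b,c,d$. Differentiating $F'''=F'\Theta$ and using the symmetry of $F^{(4)}$, we get

$$h\,\Theta(u,u,u)+(D_h\Theta)(u,u,u)=u\,\Theta(h,u,u)+(D_u\Theta)(h,u,u).\tag{11}$$

When the derivatives are expanded by (5) and (10), this is a polynomial identity in the product. By richness it holds for every commutative product, real or complex.

We test it on

$$\mathbf e_1\mathbf e_1=\gamma\mathbf e_1,\qquad\mathbf e_1\mathbf e_i=\delta_i\mathbf e_i,\qquad\mathbf e_i\mathbf e_j=0\quad(i,j\ge2).$$

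Use the abbreviations

$$\tau=\gamma+\sum\delta_i,\quad\pi=\gamma^2+\sum\delta_i^2,\quad s=a\tau,\quad q=q(\mathbf e_1,\mathbf e_1)=b\tau^2+c\gamma\tau+d\pi,\quad\nu=2\lambda-1.$$

Fix $i\ge2$ and write $\delta=\delta_i$. We have $\tau(\mathbf e_i)=0$, $q(\mathbf e_i,\cdot)=0$, $\Theta(\mathbf e_1,\mathbf e_i,\mathbf e_j)=0$ for $j\ge2$, and

$$\Theta(\mathbf e_1,\mathbf e_1,\mathbf e_1)=3(\lambda\gamma^2+s\gamma+q)\mathbf e_1,\qquad\Theta(\mathbf e_1,\mathbf e_1,\mathbf e_i)=N\mathbf e_i,$$

where $N=\lambda(\gamma\delta+2\delta^2)+2s\delta+q$. So $D_{\mathbf e_1}$, denoted by a prime, is tangent to this family of products, with

$$\gamma'=(\lambda+\nu)\gamma^2+3s\gamma+3q,\qquad\delta'=\lambda\gamma\delta+\nu\delta^2+2s\delta+q.\tag{12}$$

Also $D_{\mathbf e_i}(\mathbf e_1\mathbf e_1)=(N-\gamma\delta)\mathbf e_i$. For $u=\mathbf e_1$ and $h=\mathbf e_i$, the $\mathbf e_i$-component of (11) is therefore

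$$3\delta(\lambda\gamma^2+s\gamma+q)+3\big(\lambda(\gamma+\delta)+s\big)(N-\gamma\delta)=\delta N+N'.$$

Substituting $N$ and (12) gives

$$\lambda(\lambda-1)\,\delta(\gamma-\delta)(\gamma-2\delta)+2\delta X+q'-(s+2\lambda\gamma)q=0,\tag{13}$$

where $X=s'-s^2-\lambda\gamma s+\nu q$ does not depend on $i$.

*Step 3: the case $m\ge3$.* Take $(\gamma,\delta_2,\dots,\delta_m)=(1,\omega,\omega^2,0,\dots,0)$, where $\omega$ is a primitive cube root of unity. Then $\tau=\pi=s=q=0$, and (12) gives $\tau'=0$ and $\pi'=6\nu$. So (13) reads

$$\lambda(\lambda-1)(2+\delta-3\delta^2)+6d\nu=0\qquad(\delta=\omega,\omega^2).$$

The two values of $2+\delta-3\delta^2$ differ. Hence $\lambda\in\{0,1\}$, $\nu=\pm1$ and $d=0$.

Return to general $\gamma,\delta_i$. Subtracting (13) for $i=2$ and $i=3$ shows that $X=0$ identically. Where $\tau=0$ we have $X=a\nu\pi$, so $a=0$. Then $X=\nu(b\tau^2+c\gamma\tau)$, so $b=c=0$. Thus $\Theta(u,u,u)$ is $0$ or $3u^3$.

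*Step 4: equations for $m=2$.* Now $u^3=\tau(u)u^2-(\det L_u)u$ and $\operatorname{tr}L_u^2=\tau(u)^2-2\det L_u$. After renaming the constants, we may take $\lambda=0$ in (10) and

$$q(u,u)=(b-c)\tau(u)^2+c\,\tau(u^2)-d\det L_u.$$

Put $w=2a-c-d$. On the test family, with $\gamma=\tau-\delta$,

$$\begin{aligned}q&=b\tau^2+(w-2a)\tau\delta+d\delta^2,\\ \delta'&=b\tau^2+w\tau\delta+(d-1)\delta^2,\\ \tau'&=(3a+4b-1)\tau^2+(2-9a+4w)\tau\delta+(4d-2)\delta^2.\end{aligned}$$

Equation (13) becomes

$$(2b\tau+w\delta)\tau'+\big((w-2a)\tau+2d\delta\big)\delta'-2a^2\tau^2\delta-(a\tau+2\delta)q=0.$$

The coefficients of $\tau^3$, $\tau^2\delta$, $\tau\delta^2$ and $\delta^3$ give

$$b(3a+w+8b-2)=0,\tag{14}$$

$$w(w-1)+2b(1-9a+6w+d)=0,\tag{15}$$

$$3a(2-3w-d)+w(4w+3d-1)+4b(2d-1)=0,\tag{16}$$

$$w(2d-1)+d(d-2)=0.\tag{17}$$

For two more equations, enlarge the family by setting $\mathbf e_2\mathbf e_2=\varepsilon\mathbf e_1$. The formulas for $q,\delta',\tau'$ remain valid, and $\tau(\mathbf e_2)=q(\mathbf e_1,\mathbf e_2)=0$. With $r=c\tau+d\delta$ we have $q(\mathbf e_2,\mathbf e_2)=\varepsilon r$, so that

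$$\Theta(\mathbf e_1,\mathbf e_2,\mathbf e_2)=\varepsilon(s+r)\mathbf e_1,\qquad\Theta(\mathbf e_2,\mathbf e_2,\mathbf e_2)=3\varepsilon r\,\mathbf e_2,\qquad\varepsilon'=\varepsilon(s+r-\gamma).$$

Write $D=D_{\mathbf e_2}$. By (5),

$$D(\mathbf e_1\mathbf e_1)=\chi\mathbf e_2,\qquad D(\mathbf e_1\mathbf e_2)=\varepsilon\varphi\,\mathbf e_1,\qquad D(\mathbf e_2\mathbf e_2)=\varepsilon\psi\,\mathbf e_2,$$

where $\chi=2s\delta+q-\gamma\delta$, $\varphi=s+r-\delta$ and $\psi=3r-\delta$. Consequently $D\tau(\mathbf e_2)=\varepsilon(\varphi+\psi)$ and

$$2Dq(\mathbf e_1,\mathbf e_2)=\varepsilon\big[2\big((b-c)\tau+c\delta\big)(\varphi+\psi)+2c\tau\varphi-d(\gamma\psi-\chi)\big].$$

For $u=\mathbf e_2$ and $h=\mathbf e_1$, the $\mathbf e_2$-component of (11) is

$$3\varepsilon r\delta+3(\varepsilon r)'=\varepsilon(s+r)\delta+\varepsilon s\psi+2a\delta\,D\tau(\mathbf e_2)+2Dq(\mathbf e_1,\mathbf e_2).$$

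Dividing by $\varepsilon$, we obtain

$$3r'+r(3r-3\gamma+2\delta)=2\big((b-c)\tau+(a+c)\delta\big)(\varphi+\psi)+2c\tau\varphi-d(\gamma\psi-\chi).$$

Put $\mu_1=d+2c-a$ and $\mu_2=3a+3c+d-2$. At $(\gamma,\delta)=(1,0)$ and $(0,1)$, respectively, the last identity gives

$$3c\mu_2+2b\mu_1=0,\tag{18}$$

$$3d^2-d-4ad-2a^2+4a=0\quad\text{if }b=c=0.\tag{19}$$

*Step 5: solution of the equations.* Suppose that $b\ne0$. By (14), $8b=2-3a-w=2\mu_1-\mu_2$. Adding (16) and (17) to twice (15) gives

$$0=\mu_1(2-3w-d-12b)=\tfrac12\mu_1\mu_2.$$

If $\mu_2=0$, then (18) gives $\mu_1=0$ and hence $b=0$. So $\mu_2\ne0$ and $\mu_1=0$, and (18) gives $c=0$. It follows that $d=w=a$. Now (17) gives $a\in\{0,1\}$, and (15) gives $b(1-2a)=0$, a contradiction.

Thus $b=0$. By (15) and (17), $(w,d)$ is one of $(0,0)$, $(1,1)$, $(1,-1)$, $(0,2)$. In the first two cases, (16) gives

$$(a,c,d)=(0,0,0)\quad\text{or}\quad(1,0,1).$$

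In the last two cases, $c=0$ would give $(a,d)=(0,-1)$ or $(1,2)$, and both violate (19). Hence $\mu_2=0$ by (18), and

$$(a,c,d)=\big(\tfrac13,\tfrac23,-1\big)\quad\text{or}\quad\big(\tfrac23,-\tfrac23,2\big).$$

Inserted in (10), these four solutions give the four rows of the table, in that order. □

Combining the two formulas obtained for $\mathcal E$ in Step 1 gives a counterpart of the twelfth-order method of [1].

**Corollary 3.1** *Let $F\in\mathcal E$ and $v=F'(x)^{-1}F(x)$. The predictor*

$$z=x-v-\tfrac12v^2-\tfrac13v^3+\tfrac13\kappa(v,v)v,\tag{20}$$

*followed by (8), has local order at least twelve. It uses only $F(x)$, $F'(x)$, $F''(x)$, $F(z)$ and $F'(z)$.*

*Proof* We have $\mathcal S_3(x)=x-v-\frac12v^2-\frac12v^3+\frac16\Theta(v,v,v)$. By (6) this is (20), so $E=O(\|e\|^4)$. The error of (8) is $O(\|E\|^3)$. □

### 3.2 Examples

**Example 3.1** (Multinomial logit system) The system

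$$F(x)=\frac{(\exp x_1,\ \exp x_2)}{1+\exp x_1+\exp x_2}-\Big(\frac13,\frac13\Big)$$

belongs to $\mathcal E$ and has the root $0$. By symmetry, the methods in Table 1 preserve the line $x_1=x_2$. On this line the normalized Taylor coefficients of $F$ are $A_2=-\frac16$, $A_3=-\frac1{18}$ and $A_4=\frac5{216}$.

The leading errors of the super-Halley method and of (20) are $-A_3e^3$ and $(5A_2^3-5A_2A_3+A_4)e^4$. Those of the correctors (1) and (8) are $-3A_3eE^2$ and $(2A_2^2-A_3)E^3$. Each combination uses 18 scalar evaluations.

**Table 1** Leading errors on the line $x_1=x_2$ and efficiency indices in the sense of [1]

| Predictor | Corrector | Leading error | Index |
|---|---|---|---|
| super-Halley | (1) | $\frac1{1944}e^7$ | $7^{1/18}\approx1.114$ |
| (20) | (1) | $\frac16\left(\frac5{108}\right)^2e^9$ | $9^{1/18}\approx1.130$ |
| (20) | (8) | $-\frac19\left(\frac5{108}\right)^3e^{12}$ | $12^{1/18}\approx1.148$ |

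**Example 3.2** (Hammerstein system) The first test problem of [1] has the form $F(x)=x-\mathbf 1-\frac15A(x_1^3,\dots,x_m^3)^T$ with $A\ne0$. No invariant class containing a restriction of $F$ to a nonempty open set satisfies (A) or (C), whether the class is rich or not. Otherwise (2) would be an identity between rational functions of $x$, and so would hold at $x=0$. But $F'(0)=I$, $F''(0)=0$ and $F'''(0)\ne0$.

**Example 3.3** (The role of richness) The invariant class generated by $(\exp x_1,\dots,\exp x_m)$ satisfies $\Theta(u,u,u)=u^3$, and hence (C). For $m\ge3$ it lies in none of the classes of Theorem 3.1. So richness cannot be omitted.

## 4 On Frozen Derivatives of Higher Order

We now show that no exceptional class arises when $3\le k\le m$.

**Theorem 4.1** *Let $3\le k\le m$, and let $\mathcal K$ be a rich invariant class. Then (A), (B) and (C) are equivalent. They hold if and only if $\mathcal K\subseteq\mathcal P_k$ or $\mathcal K\subseteq\mathcal P_k^{-1}$.*

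*Proof* On $\mathcal P_k$ we have $F^{(k)}(z)=F^{(k)}(x)$ and $F^{(k+1)}=0$, so $\mathcal S_k(z)$ and $\mathcal S_{k+1}(x)$ give (B) and (C). On $\mathcal P_k^{-1}$ the step $\mathcal S_k(x)$ is exact. Conversely, assume (A) or (C), and take $\theta$ from Lemma 2.1.

*Step 1: translation of the base point.* Let $\partial_h$ denote differentiation in the variable $u$. The definition of $F_x$ gives

$$D_hF_x=\partial_hF_x-h-L_hF_x,\qquad L_h=P''(0)(h,\cdot),\quad P=P_F(x).\tag{21}$$

Write $\bar\partial_hP$ for $\partial_hP$ without its linear term. The terms of degree at most $k$ in (21) give

$$D_hP=\bar\partial_hP-L_hP+\partial_h\theta(P).$$

The other terms determine $[F_x]_{k+2},[F_x]_{k+3},\dots$ recursively as polynomials in $P$. So the Taylor series of $F_x$ is $u+P+\sigma(P)$, where $\sigma(P)$ begins with $\theta(P)$. The recursion shows that if $\theta$ has no terms of degree below $n$ in $P$, then neither has $\sigma$.

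By richness, $\sigma$ is equivariant, and (21) gives, for all $P\in W$,

$$[\partial_h\sigma(P)]_{>k}-d\sigma(P)[\bar\partial_hP]=L_h\sigma(P)-d\sigma(P)[L_hP]+d\sigma(P)[\partial_h\theta(P)].\tag{22}$$

Write $\sigma(P)=\sum_{n\ge2}\sigma_n(P,\dots,P)/n!$, with $\sigma_n$ symmetric and $n$-linear.

Let $2\le n\le m$. Choose vectors $v_1,\dots,v_n$ and independent linear forms $\xi_1,\dots,\xi_n$, and put

$$t_j=\xi_j(u),\qquad P_{j,i}=v_jt_j^i/i!,\qquad S_r=\sigma_n(P_{1,r_1},\dots,P_{n,r_n})\quad(2\le r_j\le k).$$

Set $S_r=0$ if some $r_j=1$, and let $S=S_{(k,\dots,k)}$. Powers of linear forms span the homogeneous polynomials, and independent $n$-tuples of forms are dense. So these values, over all choices, determine $\sigma_n$. By equivariance under dilations, $S_r$ is homogeneous in $u$ of degree $\Delta(r)=1+\sum(r_j-1)$. It vanishes if $\Delta(r)\le k$.

Suppose that $\sigma$ has no terms of degree below $n$. The right side of (22) then has no terms of degree $n$, so

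$$\partial_hS_r=\sum_j\xi_j(h)\,S_{r-\mathbf e_j}\qquad\text{if }2\le r_j\le k\text{ for all }j\text{ and }\Delta(r)\ge k+2.\tag{23}$$

This applies to $S$, since $n(k-1)+1\ge k+2$. Hence $S$ is a polynomial in $t_1,\dots,t_n$ alone, and

$$S_r=\partial_{t_1}^{k-r_1}\cdots\partial_{t_n}^{k-r_n}S\qquad\text{if }2\le r_j\le k\text{ for all }j\text{ and }\Delta(r)\ge k+1.\tag{24}$$

*Step 2: if $\theta$ has no quadratic part, then $\theta=0$.* Otherwise let $n$ be the lowest degree occurring in $\theta$, so that $3\le n\le k\le m$. Use (23) to lower $r_j$ from $k$ to $1$, keeping the other entries equal to $k$. This is permitted because $(n-1)(k-1)+1\ge k+1$. We obtain $\partial_{t_j}^{k-1}S=0$ for each $j$.

Thus $S$ has degree at most $n(k-2)$. But it is homogeneous of degree $n(k-1)+1$, so $S=0$. By (24), $\sigma_n=0$, which contradicts the choice of $n$.

*Step 3: the quadratic part.* Take $n=2$. By the first fundamental theorem [15], $S$ is a combination of $v_1$, $v_2$ and $u$ whose coefficients are polynomials in the $\xi_i(v_j)$ and $t_i$. It is linear in each $v_j$, has degree $k$ in each $\xi_j$, and is symmetric in the two indices. Therefore

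$$S=\beta(P_{1,k},P_{2,k})+\phi(u)\,u,$$

where $\phi$ is scalar and, for some constants $\lambda$ and $a$,

$$\beta(P,Q)=\lambda(P'Q+Q'P)+a\big((\operatorname{div}P)Q+(\operatorname{div}Q)P\big).$$

Since $m\ge3$, there is $h\ne0$ with $\xi_1(h)=\xi_2(h)=0$. Both $S$ and $\beta(P_{1,k},P_{2,k})$ are unchanged by $u\mapsto u+h$. So $\phi(u+h)(u+h)=\phi(u)u$, which forces $\phi=0$. Now (24) gives $\sigma_2=[\beta]_{>k}$.

*Step 4: $a=0$ and $\lambda\in\{0,1\}$.* Take $n=3$ and $t_j=u_j$. Identify the linear map $P_{j,1}$ with the matrix $X_j=v_j\mathbf e_j^T$. Let $\{i,j,l\}=\{1,2,3\}$, and write $P_i=P_{i,k}$ and $P_l=P_{l,k}$. Evaluate the trilinear part of (22), with $h=\mathbf e_j$, on $(P_i,P_{j,r},P_l)$.

For $3\le r\le k$ the right side vanishes. Indeed, no argument has a quadratic term, and $\beta$ of any two arguments has degree at least $k+2$. For $r=2$, the matrix $L_h$ belonging to $P_{j,2}$ is $X_j$, and the two pairs containing $P_{j,2}$ contribute to $\theta$. Lowering $r$ from $k$ to $1$ therefore gives

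$$\begin{aligned}\partial_j^{k-1}S={}&X_j\beta(P_i,P_l)-\beta(X_jP_i,P_l)-\beta(P_i,X_jP_l)\\&+\beta\big(P_i,\beta(X_j,P_l)\big)+\beta\big(P_l,\beta(X_j,P_i)\big).\end{aligned}$$

No truncation occurs, since all terms have degree $2k-1>k$.

Applying $\partial_i^{k-1}\partial_l^{k-1}$ replaces $P_i,P_l$ by $X_i,X_l$. For matrices,

$$\beta(X,Y)=\lambda(XY+YX)+a\big((\operatorname{tr}X)Y+(\operatorname{tr}Y)X\big).$$

We obtain $(\partial_1\partial_2\partial_3)^{k-1}S=B_i+B_l-N_j$, where

$$B_j=\beta\big(X_j,\beta(X_i,X_l)\big),$$

$$N_j=\lambda(X_iX_jX_l+X_lX_jX_i)+a\big(\operatorname{tr}(X_jX_i)X_l+\operatorname{tr}(X_jX_l)X_i\big).$$

Hence $B_j+N_j$ does not depend on $j$.

For $v_j=\mathbf e_j$ we find $B_j+N_j=a^2(X_1+X_2+X_3+X_j)$, so $a=0$. With $a=0$,

$$B_j+N_j=\lambda^2T+\lambda(1-\lambda)(X_iX_jX_l+X_lX_jX_i),$$

where $T$ is the sum of the six ordered products of $X_1,X_2,X_3$. For $(v_1,v_2,v_3)=(\mathbf e_2,\mathbf e_3,\mathbf e_1)$, the last bracket is $\mathbf e_3\mathbf e_3^T$ when $j=1$ and $\mathbf e_1\mathbf e_1^T$ when $j=2$. So $\lambda(1-\lambda)=0$.

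*Step 5: conclusion.* The quadratic part of $\theta$ is $\lambda[P'P]_{k+1}$. If $\lambda=0$, Step 2 gives $\theta=0$, that is, $\mathcal K\subseteq\mathcal P_k$. If $\lambda=1$, then $\tilde\theta$ has no quadratic part by (4). Steps 1 and 2 use only richness, invariance and (2), so they apply to $\mathcal K^{-1}$ and give $\mathcal K^{-1}\subseteq\mathcal P_k$. □

## 5 Conclusions

For smooth correctors that work with every predictor, and for rich invariant classes, we have found all extensions of the gain of order that [1] obtains on quadratic systems. With three or more unknowns the gain extends only to inverses of quadratic maps. With two unknowns it also extends to $\mathcal E$ and $\mathcal E^{-1}$, where (8) and (9) attain order $3\rho$ with no new evaluation. For a frozen derivative of order $3\le k\le m$, only $\mathcal P_k$ and $\mathcal P_k^{-1}$ occur. The classification does not cover $k>m$, nonsmooth correctors, or classes that are not rich.
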